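# Group Fairness in Tabular Reinforcement Learning with Group-Blind and Other Restricted Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning (RL) that must satisfy demographic parity in every episode while using a restricted class of policies, such as those that ignore the sensitive attribute. We consider tabular episodic problems with finitely many outcomes, a known initial distribution, a known fair initial policy, and group labels revealed after each episode.

For every policy class and every set of candidate models, we identify a deterministic quantity that governs the regret of fair learning in each environment over $K$ episodes. We give one algorithm that is fair throughout with probability $1-\delta$. Given a regret target $R$, it meets that target wherever any learner with failure probability $\delta^2/(32K^2)$ can, up to a factor polynomial in the problem size and an additive $\tilde O(\sqrt K)$. This includes learners designed for the true environment. The algorithm is not computationally efficient, and we prove that the target cannot be dispensed with.

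For group-blind Markov policies with horizon $H$, we show that fair learning can require $H^{\Omega(H)}$ episodes with only two groups, three states and two actions. If the initial policy has a known fairness margin, one coin toss at the start of each episode restores $\tilde O(\sqrt K)$ regret with polynomial constants.

## 1 Introduction

An RL system that makes decisions about people affects them while it is still learning. Satija, Lazaric, Pirotta and Pineau (2023) therefore asked for learners that keep the expected returns of different groups close in every episode. They obtained $\tilde O(\sqrt K)$ regret in tabular problems, starting from a policy that is fair with a known margin.

Their algorithm chooses a separate policy for each group. The returns of such policies form a convex set, so an untested policy can be tried at low intensity by blending it with the initial one. Many applications do not offer this freedom.

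**Example 1 (Lending without the attribute):** A lender may be required to record an applicant's race for monitoring and be forbidden to use it in decisions. All applicants with the same file must then face the same rule. An experiment intended for one group also changes the outcomes of the others.

**Example 2 (Shared infrastructure):** A school may try to help a disadvantaged group by changing a curriculum that every student follows. Satija et al. suggest changing the environment as an alternative to penalizing the better-off group, and expect fair learning to become harder. Here too, one decision is tied across groups.

In such problems the fair policies can form several disconnected regions. The learner must collect, from within one region, the evidence that another is fair.

### 1.1 Contributions and limitations

Our question is: *given the policies that may be deployed and whatever is known in advance, how well can a learner do without ever being unfair?*

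Section 3 answers it up to polynomial factors. We define the cost of the cheapest *certified path*, a sequence of decisions each justified by the expected data from its predecessors. This cost bounds the regret of every sufficiently reliable fair learner from below, in every environment (Theorem 3.3). One algorithm attains it, up to polynomial factors and an additive $\tilde O(\sqrt K)$, given only a budget of matching size (Theorem 3.2). Neither result needs convexity or a fairness margin.

Section 4 treats group-blind policies. It shows that three requirements together make learning exponentially slow: ignoring the attribute, using Markov policies, and being fair in every episode. Given an initial margin, any two of them allow polynomial regret bounds.

The results have four main limitations:

- They are statistical. Our algorithm optimizes over the policy class and the model set, which may be intractable.
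- The polynomial factors are large.
- The learners we compare against must have a polynomially smaller failure probability than ours.
- Observations must come from a finite set, which excludes continuous reward noise.

### 1.2 Related work

Satija et al. build on the zero-violation method of Liu et al. (2021) for constrained MDPs. Bura et al. (2022) and Yu et al. (2024) improve its dependence on the state space and the horizon. Stradi et al. (2025) randomize between an optimistic policy and a safe one, and Zuo and Stradi (2026) obtain the optimal dependence on the safety margins. These are worst-case results that rely on convexity. Proposition 4.2(b) uses their mixing idea.

Without the fairness constraint, blind learning with labels revealed afterwards is a latent MDP with context in hindsight. Its regret is polynomial (Kwon et al., 2021; Lee et al., 2023), also for restricted policy classes (Zhou et al., 2023). Lipton et al. (2018) study blind rules in supervised learning. Jabbari et al. (2017) prove exponential lower bounds for a different notion of fairness, defined on individual actions.

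Expanding a certified set step by step is the idea behind SafeOpt (Sui et al., 2015; Turchetta et al., 2016), whose benchmark is a set reachable at a fixed accuracy. In Bayesian incentivized exploration, Mansour et al. (2016) explore every explorable action, and Sellke and Slivkins (2021) determine the exploration time for bandits with independent priors up to polynomial factors. These are the closest precedents we know for Section 3, which instead compares cumulative regret with that of other fair learners, without a prior distribution.

Our use of indistinguishable alternatives follows instance-optimal analysis without constraints (Graves and Lai, 1997; Wagenmaker and Foster, 2023). Targeting each part of the state space in turn comes from reward-free exploration (Jin et al., 2020).

## 2 Problem setting in finite-horizon episodic MDPs

There are $Z$ groups, $S$ non-sensitive states, $A$ actions and $H$ steps per episode. Each episode draws a group $z$ and an initial state from a known distribution, in which every group has probability at least $p_{\min}>0$. The group is fixed during the episode.

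A *site* is a tuple $x=(z,h,s,a)$, so there are $D=ZSAH$ sites. Visiting $x$ produces an outcome $y\sim P(\cdot|x)$ from a set of size $Y$. Known functions of $(x,y)$ give the next state, the individual's benefit $r\in[0,1]$ and the decision maker's utility $l\in[0,1]$. For instance, unknown transitions and unknown Bernoulli rewards give $Y=4S$.

The unknown kernel $P$ belongs to a known set $\mathcal P$. This set is arbitrary. It may encode known rewards, a known margin, or dynamics shared between groups.

A policy maps the group and the history within the episode to a distribution over actions. For a policy $\pi$ we write:

- $Q^\pi_P$ for the law of the episode, including its group;
- $d^\pi_P(x)$ for the probability of visiting $x$;
- $V^\pi(P)$ for the expected total utility;
- $J^\pi_z(P)$ for the expected total benefit given group $z$.

For a distribution $\mu$ over policies, $Q^\mu_P$, $d^\mu_P$ and $V^\mu(P)$ denote averages.

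### 2.1 Fairness with restricted policies

Fix a tolerance $\epsilon\in[0,H]$ and let $\Delta^\pi(P)=\max_zJ^\pi_z(P)-\min_zJ^\pi_z(P)$. A policy is *fair in $P$* if $\Delta^\pi(P)\le\epsilon$.

Let $\Pi$ be any Borel set of policies. Before episode $k$, a learner chooses $\pi^k\in\Pi$, possibly at random. It then observes the episode and its group.

**Definition 2.1** (Fair learner). *A learner is $\delta$-fair if, for every $P\in\mathcal P$, with probability at least $1-\delta$ all of $\pi^1,\dots,\pi^K$ are fair in $P$.*

Each chosen policy must itself be fair, so randomizing the choice does not average out disparities.

**Assumption 2.1** (Initial policy). *A known policy $\pi^0\in\Pi$ is fair in every $P\in\mathcal P$.*

We say that $\pi^0$ has *margin* $\eta$ if $\Delta^{\pi^0}(P)\le\epsilon-\eta$ throughout $\mathcal P$. Only Section 4 uses a margin.

For a benchmark $v\in[0,H]$, define
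$$\mathrm{Reg}(K;v)=\sum_{k=1}^K\big(v-V^{\pi^k}(P)\big),\qquad \mathrm{Reg}^+(K;v)=\sum_{k=1}^K\big(v-V^{\pi^k}(P)\big)_+.$$
The usual benchmark is $v^*=\sup\{V^\pi(P):\pi\in\Pi\text{ fair in }P\}$. For $v=v^*$, the two quantities agree whenever all deployed policies are fair.

### 2.2 Motivating example

Consider a support programme with $m\ge2$ decision steps and $H=m+1$. Two equally likely groups start in the state *pending*. The other states, *success* and *failure*, are absorbing. At each decision step, support is given or withheld.

- A member of group 2 succeeds when first supported and otherwise stays pending.
- A member of group 1 fails as soon as support is withheld. After $m$ consecutive steps of support, they succeed with unknown probability $\theta$ and otherwise fail.

Both $r$ and $l$ equal 1 in the success state at step $H$, and 0 otherwise. Let $\mathcal P=\{P_\theta:\theta\in[0,1]\}$.

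The initial policy never gives support and has margin $\epsilon$. Always giving support maximizes utility, and is fair exactly when $\theta\ge1-\epsilon$. Neither policy uses the attribute. To learn $\theta$, however, the learner must let some members of group 1 finish the programme without supporting too many members of group 2.

## 3 Algorithm for arbitrary policy classes

Fix $\delta\in(0,1)$ and put $L=\ln(16DYK/\delta)$. For $\mathcal C\subseteq\mathcal P$, let $\mathrm{Safe}(\mathcal C)$ be the set of distributions $\mu$ on $\Pi$ such that
$$\mu\{\pi:\pi\text{ is unfair in }P'\}\le\frac{\delta}{2K}\quad\text{for every }P'\in\mathcal C.$$
This set is convex, contains the point mass at $\pi^0$, and grows when $\mathcal C$ shrinks.

For a nonnegative vector $n$ indexed by sites, the models that resemble $P$ at sample sizes $n$ are
$$\mathrm{Alt}_P(n)=\Big\{P'\in\mathcal P:\ n(x)\big(\sqrt{P'(y|x)}-\sqrt{P(y|x)}\big)^2\le1\ \text{ for all }x,y\Big\}.$$

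**Definition 3.1** (Certified path). *Distributions $\nu_1,\dots,\nu_K$ on $\Pi$ form a certified path in $P$ if*
$$\nu_t\in\mathrm{Safe}\big(\mathrm{Alt}_P(n_{t-1})\big)\ \text{ for all }t,\qquad\text{where }n_t=\sum_{i\le t}d_P^{\nu_i}.$$
*Its cost is $\sum_t(v-V^{\nu_t}(P))_+$. The infimum of this cost is denoted $R^*(P,v)$.*

The quantity $R^*$ involves no random data. A learner cannot simply follow the best path, because it knows neither $P$ nor which observations will make better policies certifiable. Algorithm 1 therefore collects observations at every site, as quickly as a limit on lost utility allows. Let $N_k(x)$ be the number of visits to $x$ before episode $k$, and let $\hat P_k$ be the empirical kernel, arbitrary at unvisited sites.

**Algorithm 1** (input: $\mathcal P,\Pi,K,\delta$ and a budget $B>0$)

Set $\mathcal C_0=\mathcal P$. For $k=1,\dots,K$:

1. Let $\mathcal C_k$ consist of the $P'\in\mathcal C_{k-1}$ such that
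$$N_k(x)\Big(\sqrt{P'(y|x)}-\sqrt{\hat P_k(y|x)}\Big)^2\le L\quad\text{for all }x,y.$$
If it is empty, use $\pi^0$ from now on. Otherwise put $\mathcal F_k=\mathrm{Safe}(\mathcal C_k)$.
2. If $k$ is odd, choose $(\mu_k,P_k)\in\mathcal F_k\times\mathcal C_k$ with $V^{\mu_k}(P_k)$ within $B/k$ of its supremum.
3. If $k$ is even, let $x$ be the next site in a fixed cyclic order, and compute
$$u_k=\sup_{\mu\in\mathcal F_k}\ \inf_{P'\in\mathcal C_k}V^\mu(P').$$
Among pairs in $\mathcal F_k\times\mathcal C_k$ with $V^\mu(P')\ge u_k-B/k$, choose $(\mu_k,P_k)$ with $d^{\mu_k}_{P_k}(x)$ at least half of its supremum.
4. Draw $\pi^k\sim\mu_k$ and deploy it.

**Theorem 3.1** (Fairness). *Under Assumption 2.1, Algorithm 1 is $\delta$-fair for every $B>0$.*

**Theorem 3.2** (Regret bound). *Under Assumption 2.1, let $P\in\mathcal P$ and $v\in[0,H]$ satisfy $B>6000\,D^2YL^2\,R^*(P,v)$. With probability at least $1-\delta$, Algorithm 1 deploys only fair policies and*
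$$\mathrm{Reg}(K;v)\le4B(1+\ln K)+44\,HL\sqrt{DYK}.$$

**Theorem 3.3** (Lower bound in every environment). *Let $P\in\mathcal P$ and $v\in[0,H]$. If a $\delta^2/(32K^2)$-fair learner has $\mathrm{Reg}^+(K;v)\le R$ with probability at least $3/4$ in $P$, then*
$$R^*(P,v)\le514\,DYL\,(R+H).$$

The proofs are in Appendices B and C. Substituting Theorem 3.3 into Theorem 3.2 gives the main result.

**Corollary 3.4** (Competing with every fair learner). *Under Assumption 2.1, fix $R\ge0$ and run Algorithm 1 with $B=4\cdot10^6D^3Y^2L^3(R+H)$. Let $P\in\mathcal P$ and $v\in[0,H]$ be such that some $\delta^2/(32K^2)$-fair learner has $\mathrm{Reg}^+(K;v)\le R$ with probability at least $3/4$ in $P$. Then, with probability at least $1-\delta$, Algorithm 1 deploys only fair policies and*
$$\mathrm{Reg}(K;v)=\tilde O\big(D^3Y^2(R+H)+H\sqrt{DYK}\big).$$

The algorithm knows neither $P$ nor $v$. The competing learner may be designed for both, and in other environments it only has to remain fair. For any family of environments, taking $R$ to be four times the competitor's worst-case expected $\mathrm{Reg}^+$ also gives a minimax comparison, by Markov's inequality.

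These proofs do not use the form of $\Delta^\pi$. They apply equally to equalized odds or any other measurable requirement on the pair $(\pi,P)$. They also cover tabular versions of two extensions left open by Satija et al. Information shared between groups is a choice of $\mathcal P$. A finite set of changes to the environment is an action component that $\Pi$ ties across groups.

## 4 The group-blind setting

A policy is *blind Markov* if its action distribution depends only on $(h,s)$. More generally, a Markov policy is *$\kappa$-blind* if, at every $(h,s)$, the groups' action distributions are within total variation distance $\kappa$. The proofs for this section are in Appendix D.

### 4.1 An exponential barrier

**Theorem 4.1** (Blind Markov policies). *Consider the example of Section 2.2 with $0<\epsilon\le1/4$, and any $1/4$-fair learner.*

*(a) Let $\Pi$ be the blind Markov policies and let $0<\xi\le\epsilon$. In $P_{1-\epsilon+\xi}$, where the optimal policy has disparity $\epsilon-\xi$, with probability at least $1/2$,*
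$$\mathrm{Reg}(K;v^*)\ge\frac14\min\Big\{K,\ \Big\lfloor\frac{\epsilon}{32\xi^2}\Big(\frac{m}{3\epsilon}\Big)^m\Big\rfloor\Big\}.$$

*(b) Let $\Pi$ be the $\kappa$-blind Markov policies. In $P_1$, with probability at least $1/2$,*
$$\mathrm{Reg}(K;v^*)\ge\frac14\min\Big\{K,\ \Big\lfloor\tfrac12(\kappa+2\epsilon/m)^{-m}\Big\rfloor\Big\}.$$

With $\xi=\epsilon$, both the initial and the optimal policy have zero disparity, yet regret is linear for $H^{\Omega(H)}$ episodes. With $\xi$ small, the minimax regret is linear for every $K$, already at $H=3$. Part (b) shows that an exponential barrier remains for every fixed $\kappa<1$. A Markov learner can avoid it only by treating members of different groups in the same state in almost opposite ways.

### 4.2 What remains achievable

To bound the regret of Algorithm 1, it suffices to exhibit one certified path. A *lottery* between two policies tosses a coin at the start of the episode and follows the selected policy throughout. It counts as a single history-dependent policy, whose group returns average over the coin. A lottery between blind policies is blind.

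**Proposition 4.2** (Two certified paths). *Suppose $\pi^0$ has margin $\eta>0$, and put $c_0=H\sqrt{40DY/p_{\min}}$.*

*(a) Let $\Pi$ be the blind Markov policies. If $\pi\in\Pi$ and $\Delta^\pi(P)\le\epsilon-\xi$ with $\xi>0$, then*
$$R^*\big(P,V^\pi(P)\big)\le H\Big\lceil\frac{c_0^2}{\xi^2}\Big(\frac{2AH^2}{\eta}\Big)^H\Big\rceil.$$

*(b) If $\pi$ is fair in $P$ and $\Pi$ contains every lottery between $\pi^0$ and $\pi$, then*
$$R^*\big(P,V^\pi(P)\big)\le3Hc_0\sqrt K/\eta.$$

Neither bound depends on $P$ or $\pi$, so either can be used to set the budget. With the other problem parameters fixed and $\eta=\epsilon\le1/4$, part (a) and Theorem 4.1(a) agree on a worst-case start-up cost of $H^{\Theta(H)}/\xi^2$, up to logarithms.

Given a margin, removing any one of the three requirements removes the barrier:

- If policies may use the attribute freely, the polynomial bound of Satija et al. applies.
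- If lotteries are allowed, part (b) and Theorem 3.2 give $\tilde O(\sqrt K)$ regret against the best fair blind Markov policy. The constant is polynomial in $D$, $Y$, $1/p_{\min}$ and $1/\eta$.
- If temporary unfairness is allowed, ordinary optimism over blind Markov policies gives $\tilde O(\sqrt K)$ regret and cumulative violation, with polynomial constants (Appendix D.4).

Finally, Corollary 3.4 cannot hold without its input $R$, even though $R^*$ is allowed to vary across environments.

**Proposition 4.3** (The budget is necessary). *There are a fixed problem with blind Markov policies and a constant $c>0$ with the following property. For all sufficiently large $K$ and every $1/4$-fair learner, some $P\in\mathcal P$ satisfies*
$$\mathbb E_P\,\mathrm{Reg}^+(K;v^*)\ge cK^{1/4}\big(R^*(P,v^*)+\sqrt K\big).$$

## 5 Discussion

A good fair policy can be far out of reach of every learner that must remain fair on the way. Certified paths measure this distance. Up to the factors in Corollary 3.4, cycling through the sites under a utility limit crosses it as cheaply as any other strategy.

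We have not determined the smallest polynomial factor in that corollary, or whether the two failure probabilities can be made equal. Efficient implementations for particular policy classes, and an extension to function approximation, remain open.

**Broader Impact Statement**

Theorem 4.1 is a worst-case result and does not by itself justify using protected attributes. It shows that forbidding their use while also requiring every experimental arm to satisfy parity can prevent the discovery of a policy that benefits everyone. Assessing parity over a randomized trial as a whole avoids this barrier, but exposes some participants to an arm that may be unfair. All our guarantees concern expected group returns.

## A Supporting results

Write $\mathrm{Hel}^2(Q,Q')=\sum(\sqrt Q-\sqrt{Q'})^2$.

### A.1 Comparing two models

The first inequality below is a known form of Hellinger subadditivity (Jayram, 2009; Foster et al., 2024). We include a proof.

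**Lemma A.1.** *Let $e=\mathrm{Hel}(Q^\mu_P,Q^\mu_{P'})$ and $\phi(x)=\mathrm{Hel}^2(P(\cdot|x),P'(\cdot|x))$. Then*
$$e^2\le10\sum_xd^\mu_P(x)\phi(x),\qquad |V^\mu(P')-V^\mu(P)|\le He,\qquad d^\mu_{P'}(x)\le2d^\mu_P(x)+2e^2.$$
*If $\mu$ is the point mass at $\pi$, then also $|\Delta^\pi(P')-\Delta^\pi(P)|\le2He/\sqrt{p_{\min}}$.*

*Proof.* By joint convexity of $\mathrm{Hel}^2$, it suffices to prove the first inequality for a single policy. Under $Q^\pi_P$, set $f_0=1$ and
$$f_h=\prod_{i\le h}\sqrt{P'(y_i|x_i)/P(y_i|x_i)}.$$
Then $e^2=2(1-\mathbb Ef_H)$, and $f_h^2$ is a supermartingale. Given the history up to $x_h$, the mean of $f_h$ is $f_{h-1}(1-\phi(x_h)/2)$.

Let $\tau$ be the first $h$ with $f_h\ge2$, or $H$ if there is none. Since $f_{h-1}<2$ for $h\le\tau$,
$$\sigma:=1-\mathbb Ef_\tau\le\sum_xd^\pi_P(x)\phi(x).$$
Since $\mathbb Ef_\tau^2\le1$, we have $\mathbb E(f_\tau-1)^2\le2\sigma$. Moreover $f_H\ge f_\tau-2(f_\tau-1)^2$: either $\tau=H$, or $f_\tau\ge2$ and the right side is nonpositive. Hence $1-\mathbb Ef_H\le5\sigma$, which proves the first inequality.

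The second holds because total variation distance is at most $e$. The third follows by summing $Q'\le2Q+2(\sqrt{Q'}-\sqrt Q)^2$ over episodes that visit $x$. Finally, $e^2$ is the frequency-weighted average of the squared distances between the group-conditional laws. Each $J_z^\pi$ therefore changes by at most $He/\sqrt{p_{\min}}$. ∎

### A.2 High-probability good event

Let $\mu_k$ be chosen from the past by any rule, with $\pi^k\sim\mu_k$ and $\mathcal C_k$ as in Algorithm 1. Put
$$\bar N_k(x)=\sum_{i<k}d^{\mu_i}_P(x),\qquad e_k=\sup_{P'\in\mathcal C_k}\mathrm{Hel}\big(Q^{\mu_k}_P,Q^{\mu_k}_{P'}\big),\qquad W=200DYL^2.$$

**Lemma A.2.** *There is an event $\mathcal E$ of probability at least $1-\delta/4$ on which:*

1. *$P\in\mathcal C_k$ for all $k$;*
2. *$N_k(x)\ge\bar N_k(x)/2-L$ for all $k,x$;*
3. *$\sum_k\big(V^{\mu_k}(P)-V^{\pi^k}(P)\big)\le H\sqrt{KL}$;*
4. *$\sum_ke_k^2\le W$.*

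*Proof.* Generate an independent sequence of outcomes for each site in advance. If $\hat p$ is the mean of $n$ Bernoulli($p$) samples, Chernoff's bound and $\mathrm{kl}(\hat p,p)\ge(\sqrt{\hat p}-\sqrt p)^2$ give
$$\Pr\big(n(\sqrt{\hat p}-\sqrt p)^2>L\big)\le2e^{-L}.$$
By a union bound over $x$, $y$ and $n\le K$, item 1 fails with probability at most $\delta/8$.

As in Dann et al. (2017), $\exp(\bar N_k(x)/2-N_k(x))$ is a supermartingale, because $e^{d/2}(1-d+d/e)\le1$ for $d\in[0,1]$. By Ville's inequality, item 2 fails with probability at most $De^{-L}\le\delta/16$. By the Hoeffding–Azuma inequality, item 3 fails with probability at most $e^{-2L}\le\delta/16$.

It remains to deduce item 4. By item 1, every $P'\in\mathcal C_k$ satisfies
$$N_k(x)\big(\sqrt{P'(y|x)}-\sqrt{P(y|x)}\big)^2\le4L.\tag{1}$$
Thus $\phi(x)\le\min\{2,4YL/N_k(x)\}$. If $\bar N_k(x)\ge4L$, item 2 gives $N_k(x)\ge\bar N_k(x)/4$. Otherwise we use $\phi(x)\le2$. As $L\ge\ln16$, both cases give
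$$\phi(x)\le\frac{20YL}{\bar N_k(x)+2}\le\frac{20YL}{\bar N_{k+1}(x)+1}.$$
Now apply Lemma A.1 and $\sum_kd^{\mu_k}_P(x)/(\bar N_{k+1}(x)+1)\le\ln(K+1)\le L$. ∎

## B Proofs for Algorithm 1

### B.1 Proof of Theorem 3.1

Given any past in which $P\in\mathcal C_k$, the policy $\pi^k$ is unfair with probability at most $\delta/(2K)$. So with probability at least $1-\delta/2-\delta/4$, the event $\mathcal E$ holds and all deployed policies are fair. ∎

### B.2 Proof of Theorem 3.2

We work on $\mathcal E$. Let $\bar v_k=\sup_{\mu\in\mathcal F_k}V^\mu(P)$. The sets $\mathcal F_k$ increase, so $\bar v_k$ is nondecreasing. Also $u_k\le\bar v_k$, because $P\in\mathcal C_k$.

**Part 1: $\bar v_k\ge v-B/k$ for every $k\le K$.**

By hypothesis, there is a certified path $(\nu_t)$ whose cost $R$ satisfies $30DWR<B$. Write $g_t=(v-V^{\nu_t}(P))_+$. Fix $k$, put $\rho=B/k$, and suppose that $\bar v_k<v-\rho$.

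Let $T$ be the first index with $g_T\le\rho$. It exists because $R<B\le K\rho$. For $t<T$, put $q_t=\rho/(2g_t)<1/2$.

Divide the episodes into consecutive rounds of length $2D$. Each round targets every site once. Group the initial rounds into stages $t=1,\dots,T-1$, where stage $t$ has
$$\lceil5W/q_t\rceil\le15Wg_t/\rho$$
rounds. These stages contain at most $30DWR/\rho<k$ episodes. Let $k_t\le k$ be the first episode after stage $t$, and let $k_0=1$.

We prove by induction that $\nu_{t+1}\in\mathcal F_{k_t}$ for $0\le t<T$. The case $t=0$ holds because $\mathrm{Alt}_P(0)=\mathcal P$. Assume the claim for all smaller indices.

Consider an even episode $i$ in a stage $t'\le t$, and let $x$ be its target. Choose $\mu'\in\mathcal F_i$ with $V^{\mu'}(P)\ge u_i-\rho/2$. By the induction hypothesis and convexity,
$$\mu=q_{t'}\nu_{t'}+(1-q_{t'})\mu'\in\mathcal F_i.$$
Since $u_i\le\bar v_k<v$,
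$$V^\mu(P)\ge q_{t'}(v-g_{t'})+(1-q_{t'})(u_i-\rho/2)\ge u_i-\rho\ge u_i-B/i.$$
The pair $(\mu,P)$ is therefore eligible in step 3, and
$$d^{\mu_i}_{P_i}(x)\ge\tfrac12q_{t'}\,d^{\nu_{t'}}_P(x).$$

Sum this inequality over the episodes that target $x$ in stages $1,\dots,t$. The right side sums to at least $\frac52Wn_t(x)$. By Lemmas A.1 and A.2, the left side sums to at most $2\bar N_{k_t}(x)+2W$. Hence
$$N_{k_t}(x)\ge\tfrac58Wn_t(x)-\tfrac12W-L.$$
If $n_t(x)>1$, this is at least $(W/8-L)n_t(x)\ge4Ln_t(x)$. Then (1) shows that every $P'\in\mathcal C_{k_t}$ satisfies the condition defining $\mathrm{Alt}_P(n_t)$ at $x$. If $n_t(x)\le1$, that condition is automatic. So $\mathcal C_{k_t}\subseteq\mathrm{Alt}_P(n_t)$, and $\nu_{t+1}\in\mathcal F_{k_t}$.

The induction gives $\nu_T\in\mathcal F_k$. Thus $\bar v_k\ge v-g_T\ge v-\rho$, a contradiction.

**Part 2: summing the regret.**

For odd $k$, step 2, Part 1 and Lemma A.1 give
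$$V^{\mu_k}(P)\ge\bar v_k-B/k-He_k\ge v-2B/k-He_k.$$
For even $k$, we have $\mu_{k-1}\in\mathcal F_k$ and $\mathcal C_k\subseteq\mathcal C_{k-1}$, so $u_k\ge V^{\mu_{k-1}}(P)-He_{k-1}$. Step 3 then gives
$$V^{\mu_k}(P)\ge u_k-\frac Bk-He_k\ge v-\frac{2B}{k-1}-\frac Bk-2He_{k-1}-He_k.$$
Summing, and using Cauchy–Schwarz and Lemma A.2,
$$\mathrm{Reg}(K;v)\le4B(1+\ln K)+3H\sqrt{KW}+H\sqrt{KL}.$$
This is at most the stated bound. The probability statement follows from Appendix B.1. ∎

## C Proof of Theorem 3.3

A learner might, on a rare event, see something that lets it act much more boldly. A certified path cannot rely on such events. We first remove them, and then show that the learner's remaining behaviour forms a certified path after slowing it down.

Run the learner in $P$, and put
$$\delta'=\frac{\delta^2}{32K^2},\qquad\omega=\frac1{8DY},\qquad\lambda=8DL,\qquad j=\lceil32Y\lambda\rceil\le257DYL.$$

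**Part 1: removing atypical histories.**

We define decreasing sets of histories $G_t$ recursively, with $G_0$ containing all histories. Given $G_0,\dots,G_{t-1}$, define the deterministic numbers
$$\tilde n_t(x)=\sum_{i\le t}\Pr\nolimits_P\big(G_{i-1}\text{ holds and episode }i\text{ visits }x\big).$$
Call $(x,y)$ *common at $t$* if $\tilde n_t(x)P(y|x)\ge\omega$. A common pair remains common at later times. Let $G_t$ be the subset of $G_{t-1}$ on which:

- (i) every pair $(x,y)$ observed in episode $t$ is common at $t$;
- (ii) $\displaystyle\sum_{i\le t}\ \sum_{x\text{ visited in episode }i}\frac1{\tilde n_i(x)+\omega}\le\lambda$;
- (iii) $\sum_{i\le t}(v-V^{\pi^i}(P))_+\le R$.

The probability that $G_{t-1}$ holds and episode $t$ observes $(x,y)$ is $(\tilde n_t(x)-\tilde n_{t-1}(x))P(y|x)$. Summed over the times at which $(x,y)$ is not yet common, this is less than $\omega$. So (i) causes the first exit with probability at most $DY\omega=1/8$.

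Take the sum in (ii) up to $K$, and multiply its $i$th term by the indicator of $G_{i-1}$. The result has expectation
$$\sum_x\sum_{i\le K}\frac{\tilde n_i(x)-\tilde n_{i-1}(x)}{\tilde n_i(x)+\omega}\le D\ln(1+K/\omega)\le DL.$$
By Markov's inequality, (ii) causes the first exit with probability at most $1/8$. Condition (iii) ever fails with probability at most $1/4$. Therefore $\Pr_P(G_t)\ge1/2$ for all $t\le K$.

Let $\tilde\mu_t$ be the law of $\pi^t$ given $G_{t-1}$. Then
$$\sum_{i\le t}d^{\tilde\mu_i}_P\ge\tilde n_t.\tag{2}$$
By Jensen's inequality and (iii),
$$\sum_{t\le K}\big(v-V^{\tilde\mu_t}(P)\big)_+\le2\,\mathbb E_P\sum_{t\le K}\mathbb 1_{G_{t-1}}\big(v-V^{\pi^t}(P)\big)_+\le2(R+H).\tag{3}$$

**Part 2: $\tilde\mu_{t+1}\in\mathrm{Safe}(\mathrm{Alt}_P(j\tilde n_t))$ for $0\le t<K$.**

Fix $P'\in\mathrm{Alt}_P(j\tilde n_t)$ and a site $x$ with $\tilde n_t(x)>0$. Abbreviate $p_y=P(y|x)$ and $p'_y=P'(y|x)$, and put
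$$\psi_y=\big(\sqrt{p'_y}-\sqrt{p_y}\big)^2\le\frac1{j\tilde n_t(x)}.$$
If $(x,y)$ is common at $t$, then $\psi_y\le p_y/(j\omega)\le p_y/4$. Hence $p'_y\ge p_y/4$, and
$$\frac{p_y^2}{p'_y}=2p_y-p'_y+\psi_y\Big(1+\sqrt{p_y/p'_y}\Big)^2\le2p_y-p'_y+9\psi_y.$$
For every other $y$, the last expression is nonnegative, since $p'_y\le2p_y+2\psi_y$. Summing over all $y$ gives
$$\sum_{y:\,(x,y)\text{ common at }t}\frac{p_y^2}{p'_y}\le1+\frac{9Y}{j\tilde n_t(x)}.\tag{4}$$

Assign to each observation $(x,y)$ in the first $t$ episodes the factor
$$\frac{P(y|x)}{P'(y|x)}\exp\Big(-\frac{9Y}{j\tilde n_t(x)}\Big)$$
if it is common at $t$, and the factor 0 otherwise. By (4), each factor has conditional mean at most 1 under $P$. Their product therefore has mean at most 1.

On $G_t$, all observations are common at $t$. A site visited in episode $i\le t$ then has $\tilde n_t(x)\ge\tilde n_i(x)\ge\omega$, so $1/\tilde n_t(x)\le2/(\tilde n_i(x)+\omega)$. By (ii), the exponents have total size at most $18Y\lambda/j<\ln2$. Writing $\ell$ for the product of the ratios $P(y|x)/P'(y|x)$ over these observations, we obtain
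$$\mathbb E_P[\mathbb 1_{G_t}\ell]\le2.$$

Let $U$ be the event that $\pi^{t+1}$ is unfair in $P'$. The learner's rule is the same in both models, so $\ell$ is the likelihood ratio of the histories on $G_t$. By Cauchy–Schwarz,
$$\Pr\nolimits_P(G_t\cap U)^2\le\mathbb E_P[\mathbb 1_{G_t}\ell]\ \mathbb E_P[\mathbb 1_{G_t\cap U}/\ell]\le2\Pr\nolimits_{P'}(U)\le2\delta'.$$
Dividing by $\Pr_P(G_t)\ge1/2$, the mass that $\tilde\mu_{t+1}$ gives to policies unfair in $P'$ is at most $2\sqrt{2\delta'}=\delta/(2K)$.

**Part 3: constructing the path.**

Repeat each of $\tilde\mu_1,\tilde\mu_2,\dots$ exactly $j$ times and keep the first $K$ terms. By (2), the expected counts before any copy of $\tilde\mu_{t+1}$ are at least $j\tilde n_t$. Part 2 shows that this sequence is a certified path. By (3), its cost is at most $2j(R+H)\le514DYL(R+H)$. ∎

## D Proofs for the group-blind setting

### D.1 Proof of Theorem 4.1

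**Part (a).** Let $q_h$ be the probability of support in the pending state at step $h\le m$. Put $\alpha=\prod_h(1-q_h)$ and $\chi=\prod_hq_h$. Then
$$J_1=\theta\chi\le1-\alpha=J_2,$$
and the policy is fair exactly when $\alpha+\theta\chi\ge1-\epsilon$.

The AM–GM inequality gives $\alpha^{1/m}+\chi^{1/m}\le1$. As $m\ge2$, also $\sqrt\alpha+\sqrt\chi\le1$. Therefore
$$\alpha+\theta\chi\le\sqrt\alpha\cdot\sqrt\alpha+(1-\sqrt\alpha)\,\theta\le\max\{\sqrt\alpha,\theta\}.$$

Put $\theta_\pm=1-\epsilon\pm\xi$, and call a policy *cautious* if $\sqrt\alpha\ge1-\epsilon$. By the last display, every policy that is fair in $P_{\theta_-}$ is cautious. A cautious policy has utility at most $J_2\le2\epsilon\le1/2$, and satisfies
$$\chi\le\big(1-(1-\epsilon)^{2/m}\big)^m\le(3\epsilon/m)^m.$$

Let $K_0$ be the minimum in the statement. Let $U$ be the event that the learner proposes a policy that is not cautious within $K_0$ episodes. Modify the learner to use $\pi^0$ from its first such proposal onward. This leaves the probability of $U$ unchanged in both models.

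The models differ only when a member of group 1 completes the programme. For the modified learner, this has probability at most $\frac12(3\epsilon/m)^m$ per episode. Moreover,
$$\mathrm{kl}(\theta_+,\theta_-)\le\frac{4\xi^2}{\theta_-(1-\theta_-)}\le\frac{8\xi^2}{\epsilon}.$$
By the chain rule, the divergence between the two laws over $K_0$ episodes is at most $4K_0(3\epsilon/m)^m\xi^2/\epsilon\le1/8$. Pinsker's inequality gives
$$\Pr\nolimits_{\theta_+}(U)\le\Pr\nolimits_{\theta_-}(U)+1/4\le1/2.$$

In $P_{\theta_+}$, always giving support is fair, maximizes utility over all policies, and has utility at least $3/4$. Every episode therefore has nonnegative regret. Outside $U$, each of the first $K_0$ episodes has regret at least $1/4$.

**Part (b).** Compare $\theta=0$ with $\theta=1$, and let $q_h$ and $\alpha$ refer to group 2. Now call a policy cautious if it is fair when $\theta=0$, which means $\alpha\ge1-\epsilon$. This implies $\sum_hq_h\le-\ln(1-\epsilon)\le2\epsilon$.

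Group 1 is supported with probability at most $q_h+\kappa$ at step $h$. By AM–GM, it completes the programme with probability at most $(\kappa+2\epsilon/m)^m$.

Define $K_0$, $U$ and the modified learner as before. The two models can be coupled to agree until the first completion. Their total variation distance is thus at most $\frac12K_0(\kappa+2\epsilon/m)^m\le1/4$, and $\Pr_{\theta=1}(U)\le1/2$. When $\theta=1$, a cautious policy has utility at most $(1+\epsilon)/2\le3/4$, whereas $v^*=1$. ∎

### D.2 Proof of Proposition 4.2

Suppose that $n\ge w\,d^\pi_P$ for some $w>0$, and let $P'\in\mathrm{Alt}_P(n)$. Then $d^\pi_P(x)\phi(x)\le Y/w$ at every site. Lemma A.1 gives
$$\Delta^\pi(P')\le\Delta^\pi(P)+c_0/\sqrt w.\tag{5}$$

**Part (a).** Put $\zeta=\eta/(2H^2)$. At each step, let $\pi'$ choose a uniformly random action with probability $\zeta$ and otherwise follow $\pi^0$. This policy is blind Markov. In every model, each group's return differs from its return under $\pi^0$ by at most $H^2\zeta=\eta/2$. So $\pi'$ is fair throughout $\mathcal P$.

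Every action has probability at least $\zeta/A$ under $\pi'$, so $d^{\pi'}_P\ge(\zeta/A)^Hd^\pi_P$. Use $\pi'$ for the first $\lceil(c_0/\xi)^2(A/\zeta)^H\rceil$ terms and $\pi$ for any remaining terms. By (5), this path is certified. Each initial term costs at most $H$, and the others cost nothing.

**Part (b).** Let the $t$th term be the lottery that selects $\pi$ with probability
$$\gamma_t=\frac{\eta}{\eta+c_0/\sqrt{\max\{w_t,1\}}},\qquad w_t=\sum_{i<t}\gamma_i.$$
By (5) and $\Delta^\pi\le H\le c_0$, the disparity of $\pi$ in any model of $\mathrm{Alt}_P(n_{t-1})$ is at most $\epsilon+c_0/\sqrt{\max\{w_t,1\}}$. Disparity is convex under lotteries, so the choice of $\gamma_t$ makes the lottery fair in all these models.

Since $\max\{w_t,1\}\ge w_{t+1}/2$, the cost is at most
$$H\sum_t(1-\gamma_t)=\frac{Hc_0}{\eta}\sum_t\frac{\gamma_t}{\sqrt{\max\{w_t,1\}}}\le\frac{2\sqrt2\,Hc_0\sqrt K}{\eta}.\qquad∎$$

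### D.3 Proof of Proposition 4.3

Use the example with $m=2$ and $\epsilon=1/8$, changing only the utility. The decision maker earns $1/4$ for withholding support at step 1, and 1 for a success in group 1. Thus
$$V=(1-q_1)/4+\theta\chi/2.$$
Take $\xi=K^{-3/8}$, with $K$ large enough that $\xi\le1/16$. Use the notation and the modified learner of Appendix D.1(a), with $K_0=K$.

A cautious policy has $q_2\le1-\alpha\le1/4$. Hence $\chi\le q_1/4$ and $V\le1/4-\chi/2$.

In $P_{\theta_-}$, the initial policy is therefore optimal among fair policies, so $v^*=1/4$ and $R^*=0$. In $P_{\theta_+}$, always giving support is optimal, so $v^*\ge7/16$. Proposition 4.2(a) gives $R^*=O(K^{3/4})$ there.

In $P_{\theta_-}$, the regret of a cautious episode is at least $\chi/2$, which is the probability that it shows a completion by group 1. The divergence from the modified learner's law under $\theta_-$ to its law under $\theta_+$ is therefore at most
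$$\mathrm{kl}(\theta_-,\theta_+)\ \mathbb E_{\theta_-}\mathrm{Reg}^+(K;v^*)=O(\xi^2)\ \mathbb E_{\theta_-}\mathrm{Reg}^+(K;v^*).$$
For a small constant $c'>0$, either this expected regret is at least $c'K^{3/4}$, or the divergence is at most $1/8$. In the second case, all $K$ policies are cautious in $P_{\theta_+}$ with probability at least $1/2$, so the expected regret there is at least $3K/32$. Either case proves the claim. ∎

### D.4 Allowing temporary unfairness

In episode $k$, choose $\pi^k\in\Pi$ and $P_k\in\mathcal C_k$ such that $\pi^k$ is fair in $P_k$ and $V^{\pi^k}(P_k)$ is within $1/K$ of the supremum over such pairs. On $\mathcal E$, this supremum is at least $v^*$. Lemmas A.1 and A.2 then give
$$\mathrm{Reg}(K;v^*)\le1+H\sqrt{KW},\qquad\sum_k\big(\Delta^{\pi^k}(P)-\epsilon\big)_+\le2H\sqrt{KW/p_{\min}}.\qquad∎$$
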